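# The Limits of Bias Correction for Matrix Recovery from Rank-One Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian rank-one projections of a $p\times p$ matrix violate the restricted isometry property unless there are about $p^2$ of them. Soltani and Hegde work around this with a linear bias correction that is accurate for one low-rank matrix at a time. We determine what the best linear correction can do for all rank-$r$ matrices simultaneously. Its sample complexity is $\Theta(p^{5/3}r^{1/3})$ in the Frobenius norm, for $r\le p/\log^6p$, and $\Theta(\min\{p^2,p^{5/3}r^{2/3}\})$ in the spectral norm. The optimum is attained by a least-squares loss with an *indefinite* weight matrix, whereas every positive semidefinite weighting needs $\Omega(p^2)$ samples. The lower bounds extend to projected gradient steps built from any differentiable function of the residual.

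## 1 Introduction

### 1.1 Setup

We consider the recovery of a symmetric matrix $L_*\in\mathbb R^{p\times p}$ of rank at most $r$ from the observations

$$y_i=x_i^TL_*x_i+e_i,\qquad i=1,\dots,m,\tag{1}$$

where the features $x_i\sim\mathcal N(0,I)$ are independent and $e$ is noise. We abbreviate this as $y=\mathcal A(L_*)+e$. The model covers phase retrieval, covariance sketching, and shallow networks with quadratic activations.

A projected gradient method sees the residual $\mathcal A(M)$ of its current error $M$. It maps this residual back to a matrix, which should be close to $M$. For dense Gaussian measurements, $\frac1m\mathcal A^*$ does this for all low-rank $M$ once $m\gtrsim pr$. This is the restricted isometry property (RIP) [4, 5]. For the model (1), the same map has two defects.

**Bias.** The mean of $\frac1m\mathcal A^*\mathcal A(M)$ is $2M+\mathrm{Tr}(M)I$.

**Spikes.** Each matrix $x_ix_i^T$ is inflated by a factor of order $p^2/m$.

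Soltani and Hegde [1] subtract the trace term. They call the resulting guarantee the *conditional unbiased* RIP, or CU-RIP, and state it for $\widetilde O(pr^2)$ samples. It applies to a matrix chosen independently of the features, so their algorithms EP-ROM and AP-ROM draw new samples in every iteration.

The trace correction is only one linear map from residuals to matrices. We ask whether a better one can also remove the spikes, making the guarantee unconditional, and how many samples this takes.

### 1.2 Our contributions

We answer this question up to absolute constants. For $2\le r\le p/\log^6p$ and $m\le c_0p^2$, the smallest worst-case relative error of a linear correction is of order

$$\min\Big\{1,\sqrt{p^5r/m^3}\Big\}$$

in the restricted Frobenius norm. In the spectral norm used by CU-RIP, $r$ is replaced by $r^2$ and no upper limit on $r$ is needed. The lower bound allows the correction to depend arbitrarily on the features. The upper bound comes from an explicit formula.

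In particular, there is a symmetric matrix $W$ such that $\mathcal A(M)^TW\mathcal A(M)\approx\|M\|_F^2$ for *every* rank-$r$ matrix $M$, with only $O(p^{5/3}r^{1/3})$ samples. We prove that such a $W$ must have negative eigenvalues unless $m=\Omega(p^2)$. We also determine how much a uniformly accurate correction must amplify noise.

Finally, we show that the same thresholds govern whether a projected gradient step can contract the error for all inputs. This remains true if the residual is processed by a nonlinear map that is differentiable at zero.

*Table 1. Samples needed by different treatments of the residual. "Uniform" means valid for all low-rank matrices at once. The fourth row assumes $r\le p/\log^6p$.*

| Treatment | Guarantee | Samples |
|---|---|---|
| Trace correction [1] | fixed matrix, spectral | $\widetilde O(pr^2)$ |
| None [2] | uniform, Frobenius | $\Omega(p^2)$ |
| Best positive semidefinite weights **[this paper]** | uniform, Frobenius | $\Theta(p^2)$ |
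| Best linear or differentiable map **[this paper]** | uniform, Frobenius | $\Theta(p^{5/3}r^{1/3})$ |
| Best linear or differentiable map **[this paper]** | uniform, spectral | $\Theta(\min\{p^2,p^{5/3}r^{2/3}\})$ |
| Signs with an adaptive step [6] | uniform, Frobenius | $O(pr)$ |

Our lower bounds concern uniform guarantees for a single step. They do not restrict nonsmooth decoders, or analyses that follow one trajectory for a fixed $L_*$. Our algorithm serves to show that the bounds are attained.

### 1.3 Techniques

For the lower bound, we compute the trace of the corrected operator on traceless matrices in two ways. Accuracy on random rank-two matrices forces the trace to be of order $p^2$. On the other hand, the centered matrices $x_ix_i^T$ are nearly orthogonal. After normalization, each differs from its dual basis vector by $O(\sqrt m/p)$. Boundedness on rank-$r$ matrices then limits the trace to $O\big(m+m\cdot\frac{\sqrt m}{p}\cdot\sqrt{p/r}\big)$. Comparing the two estimates gives the exponent $5/3$.

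For the upper bound, we form two independent unbiased estimates $\mathcal T_1,\mathcal T_2$ of the identity operator $\mathcal I$. We combine them so that the error is the symmetrized product of $\mathcal T_1-\mathcal I$ and $\mathcal T_2-\mathcal I$. A spike of size $p^2/m$ created by one factor is independent of the other factor, which shrinks it by $\sqrt{pr/m}$. The main difficulty is that one test matrix can excite spikes in both halves of the sample. We handle this by splitting every measurement vector into parts controlled in $\ell_\infty$, $\ell_2$ and $\ell_1$.

## 2 Related Work

The closest earlier lower bound is due to Cai and Zhang [2, Lemma 2.1]. For the asymmetric version of (1), they show that the *uncorrected* operator needs $\Omega(p^2)$ samples to satisfy the RIP. We extend this obstruction to all positive semidefinite weightings and show that it fails for indefinite ones. We know of no earlier subquadratic upper bound, or superlinear lower bound at fixed rank, for arbitrary linear corrections of (1).

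Other work avoids the RIP. Convex programs recover all rank-$r$ matrices from $O(pr)$ samples through an $\ell_2/\ell_1$ isometry [2, 3]. Foucart and Subramanian [6] use that isometry in a thresholding scheme that contracts at every step. Their update depends on the signs of the residual, and Theorem 9 shows that some such nondifferentiability is necessary. Resampling is used in [1, 7], and McRae [8] studies factorized landscapes without the RIP.

Replacing the adjoint by another linear map was proposed for sparse vectors by Schnass and Vandergheynst [9]. Our Frobenius condition is the matrix form of the restricted biorthogonality property of Lee, Bresler and Junge [10]. Cahill, Chen and Wang [11] showed that preconditioning cannot always restore the RIP for sparse vectors.

Several of our tools are borrowed. Trace estimates are classical in the theory of linear widths [12]. Products of independent error operators appear in Gross's golfing scheme [13] and in higher-order bias corrections in statistics [14]. Pairwise differencing comes from [2, 3], and separating large from small coordinates is standard in covariance estimation [15]. Our main probabilistic input is a Gram matrix bound of Bandeira, Maillard, Mendelson and Paquette [16], which rests on [17].

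## 3 Main Results

### 3.1 Preliminaries

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, and let $\mathbb S_r$ be the subset of rank at most $r$. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The symbol $\bullet$ stands for either $F$ or $2$. The map $\mathcal P_r$ keeps the $r$ eigenvalues of largest magnitude, with ties broken arbitrarily.

The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $p$ is large, $1\le r<p$, and $p\le m\le c_0p^2$ for a small absolute constant $c_0$. (At $m=p(p+1)/2$, the map $\mathcal A$ is almost surely invertible.) "With high probability" means with probability at least $1-C/p$.

**Definition 1 (Restricted norms).** For a linear map $\mathcal E:\mathbb S\to\mathbb S$, let

$$\|\mathcal E\|_{F,r}=\sup_{M,M'\in\mathbb S_r\setminus\{0\}}\frac{\langle M',\mathcal EM\rangle}{\|M'\|_F\|M\|_F},\qquad \|\mathcal E\|_{2,r}=\sup_{M\in\mathbb S_r\setminus\{0\}}\frac{\|\mathcal EM\|_2}{\|M\|_2}.$$

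**Definition 2 (Best correction).** A map $\mathcal Q:\mathbb S\to\mathbb S$ is *admissible* if $\mathcal QM$ is a linear function of the pair $(\mathcal A(M),\mathrm{Tr}M)$. This function may depend on the features. Let $\delta_\bullet(r)$ be the infimum of $\|\mathcal I-\mathcal Q\|_{\bullet,r}$ over admissible $\mathcal Q$.

The choice $\mathcal Q=0$ gives $\delta_\bullet(r)\le1$. If the CU-RIP inequality of [1] held for all pairs $L_1,L_2\in\mathbb S_r$, then taking $L_2=0$ would bound $\delta_2(r)$ by its contraction parameter. We allow the exact trace in order to cover this case. Our own construction does not use it.

The results are stated in terms of

$$\gamma=\frac m{p^2},\qquad m_F=p^{5/3}r^{1/3},\qquad m_2=p^{5/3}r^{2/3},\qquad \varepsilon_\bullet=\Big(\frac{m_\bullet}{m}\Big)^{3/2}.$$

### 3.2 Algorithm and theoretical results

All proofs are in the appendix. We begin with the lower bound.

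**Theorem 3 (Lower bound for every linear correction).** With high probability, for all $r\ge2$,

$$\delta_\bullet(r)\ \ge\ \frac{1-2\gamma}{1+C\gamma+C/\varepsilon_\bullet}.$$

Thus, when $m=o(\min\{p^2,m_\bullet\})$, no correction is asymptotically better than ignoring the data.

We now construct a matching correction. Let $n=\lfloor m/4\rfloor$, and define $\Delta:\mathbb R^m\to\mathbb R^{2n}$ by $(\Delta y)_j=(y_{2j-1}-y_{2j})/2$. Let $\mathcal D_1$ and $\mathcal D_2$ be the first and last $n$ coordinates of $\mathcal D=\Delta\mathcal A$. Set

$$\mathcal T_k=\frac1n\mathcal D_k^*\mathcal D_k,\qquad \Gamma=\mathcal D_2\mathcal D_1^*,\qquad K=\frac1nI-\frac1{2n^2}\begin{pmatrix}0&\Gamma^T\\ \Gamma&0\end{pmatrix}.$$

Our weight matrix is $W^\circ=\Delta^TK\Delta$, and our correction is $\mathcal B^\circ=\mathcal A^*W^\circ$. Expanding the definitions gives

$$\mathcal I-\mathcal B^\circ\mathcal A=\tfrac12(\mathcal Z_1\mathcal Z_2+\mathcal Z_2\mathcal Z_1),\qquad \mathcal Z_k=\mathcal T_k-\mathcal I.\tag{2}$$

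**Theorem 4 (A uniformly accurate correction).** If $m\ge pr\log^4p$, then with high probability $\|\mathcal I-\mathcal B^\circ\mathcal A\|_{\bullet,r}\le C\varepsilon_\bullet$ in both norms. In particular,

$$\big|\mathcal A(M)^TW^\circ\mathcal A(M)-\|M\|_F^2\big|\le C\sqrt{\frac{p^5r}{m^3}}\,\|M\|_F^2\qquad\text{for all }M\in\mathbb S_r.$$

**Corollary 5 (Exact order).** Let $r\ge2$. If $\bullet=F$, assume also that $r\le p/\log^6p$. With high probability,

$$c\min\{1,\varepsilon_\bullet\}\le\delta_\bullet(r)\le C\min\{1,\varepsilon_\bullet\}.$$

For the remaining ranks, $m_F\ge p^2/\log^2p$, so the Frobenius threshold is determined only up to a factor $O(\log^2p)$.

The next result shows that ordinary preconditioning cannot achieve Theorem 4.

**Theorem 6 (Positive weights need quadratically many samples).** With high probability, the following holds for every $W\succeq0$ and $\alpha,\beta>0$. If

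$$\alpha\|M\|_F^2\le\mathcal A(M)^TW\mathcal A(M)\le\beta\|M\|_F^2\qquad\text{for all }M\in\mathbb S_2,$$

then $\beta/\alpha\ge p^2/(32m)$.

Uniform accuracy also has a statistical cost. For noise of level $\sigma$, the noise term $\|\frac1m\mathcal A^*e\|_2$ in [1] is $\widetilde O(\sigma\sqrt{p/m})$. A uniformly accurate correction must multiply this rate by $p/\sqrt m$.

**Theorem 7 (Statistical error).** Let $e\sim\mathcal N(0,\sigma^2I)$ be independent of the features, and let $r\ge2$. With high probability, every linear $\mathcal B$ with $\|\mathcal I-\mathcal B\mathcal A\|_{\bullet,r}\le\frac12$ satisfies

$$\big(\mathbb E_e\|\mathcal Be\|_2^2\big)^{1/2}\ge c\,\sigma p^{3/2}/m.$$

Conversely, if $m\ge p\log p$, then $\|\mathcal B^\circ e\|_2\le C\sigma p^{3/2}/m$ with high probability.

Consider now the indefinite loss

$$F(L)=\tfrac12(y-\mathcal AL)^TW^\circ(y-\mathcal AL).$$

Projected gradient descent on $F$ gives Algorithm 1, which we call *cross-corrected rank-one matrix recovery*, or CC-ROM. It uses the same samples in every iteration, and one iteration costs $O(mp^2)$ operations.

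> **Algorithm 1: CC-ROM**
>
> **Inputs:** $y$, the features, the rank $r$, the number of iterations $T$.
>
> **Initialization:** $L_0\leftarrow0$.
>
> **For** $t=0,\dots,T-1$:
> 1. $(z_1,z_2)\leftarrow\Delta(y-\mathcal AL_t)$.
> 2. $H_k\leftarrow\frac1n\mathcal D_k^*z_k$ for $k=1,2$.
> 3. $L_{t+1}\leftarrow\mathcal P_r\big(L_t+H_1+H_2-\frac12(\mathcal T_2H_1+\mathcal T_1H_2)\big)$.
>
> **Return:** $L_T$.

The standard consequences of the RIP now follow, with no dependence on the condition number of $L_*$.

**Corollary 8 (Linear convergence of CC-ROM).** Let $m\ge\max\{Cm_\bullet,\,2pr\log^4p\}$, and let $e$ be as in Theorem 7. With high probability, for all $L_*,L_t\in\mathbb S_r$,

$$\|L_{t+1}-L_*\|_\bullet\le\tfrac13\|L_t-L_*\|_\bullet+C\nu_\bullet\,\sigma p^{3/2}/m,$$

where $\nu_F=\sqrt r$ and $\nu_2=1$. Moreover, if $e=0$ and $L_*\succeq0$, every second-order critical point of $U\mapsto F(UU^T)$ on $\mathbb R^{p\times r}$ satisfies $UU^T=L_*$.

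No smooth processing of the residual achieves such a contraction with fewer samples, up to constants. This holds even if the iterates may have larger rank.

**Theorem 9 (Lower bound for projected gradient steps).** With high probability, the following holds for every $s\ge r$ and every map $\Psi:\mathbb R^m\to\mathbb S$ that is differentiable at $0$ and has $\Psi(0)=0$. Put

$$L^+=\mathcal P_s\big(L+\Psi(\mathcal A(L_*-L))\big).$$

Suppose that $\|L^+-L_*\|_\bullet\le q\|L-L_*\|_\bullet$ in one of these two senses:

- (a) for some $q<1$ and all $L,L_*\in\mathbb S_r$;
- (b) for $q=\frac13$, $L=0$ and all $L_*\in\mathbb S_r$, where $r\ge2$.

Then $m\ge c(1-q)\min\{p^2,m_\bullet\}$.

Case (b) concerns only the first step. It therefore covers the first step of EP-ROM, and every spectral initialization whose matrix is linear in $y$.

## 4 Appendix

The traceless matrices in $\mathbb S$ form a space of dimension $N=p(p+1)/2-1\ge p^2/2$. Put

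$$u_i=\frac{x_i}{\|x_i\|_2},\qquad \kappa=\sqrt{1-1/p},\qquad a_i=\frac{u_iu_i^T-I/p}{\kappa}.$$

The $a_i$ are traceless and have unit Frobenius norm. Let $G$ be their Gram matrix, and let $\Omega$ be the event

$$\|G-I\|_2\le\eta:=C\sqrt m/p\le\tfrac12,\qquad \max_i\|x_i\|_2^2\le2p.$$

It has high probability by Lemma 10. All our lower bounds hold deterministically on $\Omega$.

For orthonormal $u,v$, let $J=(uv^T+vu^T)/\sqrt2$. Its nonzero eigenvalues are $\pm1/\sqrt2$, so in both norms

$$\langle J,X\rangle\le\|X\|_\bullet/\|J\|_\bullet\qquad(X\in\mathbb S).\tag{3}$$

Define $\mu(\mathcal Q)=\mathbb E\langle J,\mathcal QJ\rangle$, where $(u,v)$ is a uniformly random orthonormal pair.

**Proof of Theorem 3.** *Step 1: a trace identity.* Let $d_i=\sum_j(G^{-1})_{ij}a_j$ be the dual basis. The matrix $J-\sum_i\langle a_i,J\rangle d_i$ is traceless and orthogonal to every $a_j$. Hence $\mathcal A$ annihilates it, and so does every admissible $\mathcal Q$.

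On traceless matrices, the map $X\mapsto\mathbb E\langle X,J\rangle J$ is self-adjoint, has trace one, and commutes with orthogonal conjugation. That action is irreducible, so the map equals $X\mapsto X/N$. Therefore

$$N\mu(\mathcal Q)=N\sum_i\mathbb E\langle a_i,J\rangle\langle J,\mathcal Qd_i\rangle=\sum_{i=1}^m\langle a_i,\mathcal Qd_i\rangle.\tag{4}$$

Since $G_{ii}=1$, we also have

$$\|d_i-a_i\|_F^2=(G^{-1})_{ii}-1=\big((G-I)G^{-1}(G-I)\big)_{ii}\le2\eta^2.\tag{5}$$

*Step 2: consequences of a restricted norm bound.* Let $\mathcal R:\mathbb S\to\mathbb S$ be linear, and put $\rho=\|\mathcal R\|_{\bullet,r}$. For unit vectors $u,v$ we have $|\langle vv^T,\mathcal R(uu^T)\rangle|\le\rho$.

Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $Y=\mathcal R^*(vv^T)$. Test $Y$ against matrices supported on its $r$ leading eigenvectors. This gives $\sum_{l\le r}\sigma_l^2\le\rho^2$ if $\bullet=F$, and $\sum_{l\le r}\sigma_l\le\rho$ if $\bullet=2$. Hence $\|Y\|_F\le\rho\Lambda_\bullet$, where

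$$\Lambda_F=\sqrt{p/r},\qquad \Lambda_2=1+\sqrt p/r.$$

The matrix $I/p$ is an average of matrices $vv^T$, and $\kappa^2\ge\frac12$. It follows that

$$|\langle a_i,\mathcal Ra_i\rangle|\le8\rho,\qquad \|\mathcal R^*a_i\|_F\le2\sqrt2\,\rho\Lambda_\bullet.\tag{6}$$

*Step 3: comparison.* Take $\mathcal R=\mathcal Q-\lambda\mathcal I$ with $\lambda\in\{0,1\}$. By (5) and (6),

$$\langle a_i,\mathcal Qd_i\rangle=\lambda+\langle a_i,\mathcal Ra_i\rangle+\langle\mathcal R^*a_i,d_i-a_i\rangle\le\lambda+8\rho+4\eta\Lambda_\bullet\rho.$$

We have $m/N\le2\gamma$ and $\gamma\eta\Lambda_\bullet\le C(\gamma+1/\varepsilon_\bullet)$. Thus (4) gives

$$\mu(\mathcal Q)\le2\lambda\gamma+C(\gamma+1/\varepsilon_\bullet)\,\|\mathcal Q-\lambda\mathcal I\|_{\bullet,r}.\tag{7}$$

If $r\ge2$, then $J\in\mathbb S_r$. Definition 1 and (3) then give $\mu(\mathcal Q)\ge1-\|\mathcal I-\mathcal Q\|_{\bullet,r}$. Combining this with (7) for $\lambda=1$ proves the theorem. ∎

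**Proof of Theorem 6.** Let $\mathcal Q=\mathcal A^*W\mathcal A$. Then $\mu(\mathcal Q)\ge\alpha$, and $\|\mathcal Q\|_{F,1}\le\beta$ by Cauchy–Schwarz. The matrix $S$ with entries $S_{ij}=\langle a_i,\mathcal Qa_j\rangle$ is positive semidefinite. By (4), (6) and $G^{-1}\preceq2I$,

$$\alpha p^2/2\le N\mu(\mathcal Q)=\mathrm{Tr}(G^{-1}S)\le2\,\mathrm{Tr}S\le16\beta m.\qquad∎$$

**Proof of Theorem 9.** Let $\mathcal B$ be the derivative of $\Psi$ at $0$, and put $\mathcal Q=\mathcal B\mathcal A$. Apply the hypothesis to $(tL,tL_*)$ and divide by $t$. Let $t\downarrow0$ along a sequence on which the eigendecompositions converge. The hypothesis then holds for

$$L^+=\mathcal P_s\big(L+\mathcal Q(L_*-L)\big),$$

with some resolution of ties.

Taking $L=0$ gives $\|\mathcal P_s(\mathcal QL_*)\|_\bullet\le2\|L_*\|_\bullet$, so $\|\mathcal Q\|_{\bullet,r}\le2$. By (7) with $\lambda=0$,

$$\mu(\mathcal Q)\le C\big(m/p^2+(m/m_\bullet)^{3/2}\big).$$

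It therefore suffices to show that $\langle J,\mathcal QJ\rangle\ge c(1-q)$ for every orthonormal pair $u,v$.

*Case (a).* Let $L$ be a rank-$r$ orthogonal projector with $Lu=u$ and $Lv=0$. Put $u_\theta=u\cos\theta+v\sin\theta$ and $L_*=L-uu^T+u_\theta u_\theta^T$. Then $L_*-L=\sqrt2\,\theta J+O(\theta^2)$.

Write $X=\mathcal Q(L_*-L)$ and $R=L+X-L^+$. The matrix $R$ consists of the discarded eigenvalues of $L+X$, so $\|R\|_2\le\|X\|_2$ and $R(L+X)=R^2$. Hence $Ru=RLu=(R^2-RX)u=O(\theta^2)$, and

$$\langle J,L_*-L^+\rangle=\sqrt2\,\theta\,\big(1-\langle J,\mathcal QJ\rangle\big)+O(\theta^2).$$

By (3) and the hypothesis, the left side is at most $\sqrt2\,q\theta+O(\theta^2)$. Letting $\theta\downarrow0$ gives $\langle J,\mathcal QJ\rangle\ge1-q$.

*Case (b).* Take $L_*=J$, and write $\mathcal QJ=L^++R$. By (3), $\langle J,L^+\rangle\ge1-q$.

Let $\Pi$ be the projector onto $\ker L^+$, so that $R=\Pi R\Pi$. The matrix $\Pi J\Pi=\Pi(J-L^+)\Pi$ has rank at most two and $\bullet$-norm at most $q\|J\|_\bullet$. Thus $\|\Pi J\Pi\|_*\le\sqrt2\,q$.

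Since $s\ge2$, the norm $\|R\|_2$ is at most the second singular value of $L^+$. For either choice of $\bullet$, that value is at most $(1+q)/\sqrt2$. Therefore

$$\langle J,\mathcal QJ\rangle\ge1-q-q(1+q)=\tfrac29.\qquad∎$$

**Proof of Corollary 5.** The lower bound is Theorem 3. If $\varepsilon_\bullet\ge1$, the upper bound follows from $\delta_\bullet(r)\le1$.

Suppose that $\varepsilon_\bullet<1$. When $\bullet=2$ this forces $r<\sqrt p$, so $r\le p/\log^6p$ in both cases. Hence $m>m_F=pr(p/r)^{2/3}\ge pr\log^4p$, and Theorem 4 applies. ∎

**Proof of Corollary 8.** Let $\mathcal Q=\mathcal B^\circ\mathcal A$ and $\mathcal E=\mathcal I-\mathcal Q$. By Theorem 4, we may assume that $\|\mathcal E\|_{\bullet,2r}$ and $\|\mathcal E\|_{F,2r}$ are at most $\frac16$. We have $L_{t+1}=\mathcal P_r(Y)$, where

$$Y-L_*=\mathcal E(L_t-L_*)+\mathcal B^\circ e.$$

Put $X=L_{t+1}-L_*$. Optimality of $\mathcal P_r$ gives $\|X\|_2\le2\|Y-L_*\|_2$ and $\|X\|_F^2\le2\langle X,Y-L_*\rangle$. Both $X$ and $L_t-L_*$ lie in $\mathbb S_{2r}$, and $\langle X,\mathcal B^\circ e\rangle\le\sqrt{2r}\,\|X\|_F\|\mathcal B^\circ e\|_2$. Theorem 7 now gives the first claim.

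For the second claim we follow [18]. Write $L_*=U_*U_*^T$, with $U_*$ rotated to be as close as possible to the critical point $U$. Put $E=UU^T-L_*$ and $D=(U-U_*)(U-U_*)^T$. Then $\|D\|_F^2\le2\|E\|_F^2$ by [18, Lemma 6].

Along $U+t(U-U_*)$, the error matrix is $E+t(E+D)+t^2D$. The first derivative of the loss at $t=0$ is $\langle E,\mathcal Q(E+D)\rangle$, which vanishes. The second derivative therefore equals

$$\langle D,\mathcal QD\rangle-3\langle E,\mathcal QE\rangle\le\big(\tfrac73-\tfrac52\big)\|E\|_F^2.$$

It is nonnegative only if $E=0$. ∎

### 4.1 Supporting lemmas

**Lemma 10 (Gram matrix).** The event $\Omega$ has high probability.

*Proof.* Let $\Theta_{ij}=\langle u_i,u_j\rangle^2$. Lemma 2.1 of [16] states that for $m$ independent uniform unit vectors in $\mathbb R^p$, with probability at least $1-1/m-2e^{-cm}$,

$$\|\Theta-\mathbb E\Theta\|_2\le C\big(1/p+\sqrt m/p+m/p^2\big).$$

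Since $G-I=(\Theta-\mathbb E\Theta)/\kappa^2$ and $c_0$ is small, the first condition holds. The second follows from the $\chi^2$ tail bound and a union bound. ∎

The next lemma is the usual covering argument [4].

**Lemma 11 (Nets).** Let $\mathcal K=\{M\in\mathbb S_s:\|M\|_\bullet\le1\}$. There is a set $\mathcal N\subset\mathcal K$ of size at most $25^{2ps}$ such that $\sup_{\mathcal K}f\le2\max_{\mathcal N}f$ for every seminorm $f$ on $\mathbb S$.

*Proof.* Write $M=UDU^T$, where $U\in\mathbb R^{p\times s}$ has $\|U\|_2\le1$ and $D$ is diagonal with $\|D\|_\bullet\le1$. Taking $\frac1{12}$-nets of these two unit balls gives a $\frac14$-net $\mathcal N\subset\mathcal K$ of size at most $25^{ps+s}$. The difference between $M$ and its nearest net point has rank at most $2s$, so it is a sum of two elements of $\frac14\mathcal K$. Hence $\sup_{\mathcal K}f\le\max_{\mathcal N}f+\frac12\sup_{\mathcal K}f$. ∎

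**Lemma 12 (Bernstein's inequality [19, Theorem 2.10]).** Let $X_1,\dots,X_n$ be i.i.d., with $\mathbb E|X_1|^l\le\frac{l!}2vb^{l-2}$ for all integers $l\ge2$. With probability at least $1-2e^{-t}$, their average is within $\sqrt{2vt/n}+bt/n$ of its mean.

### 4.2 Verification of uniform accuracy

The coordinates of $\mathcal DM$ are $\xi_j(M)=\langle b_j,M\rangle$, where

$$b_j=\tfrac12\big(x_{2j-1}x_{2j-1}^T-x_{2j}x_{2j}^T\big).$$

Equivalently, $\xi_j(M)=g^TMh$, where $g,h=(x_{2j-1}\pm x_{2j})/\sqrt2$ are independent standard Gaussian vectors. Hence $\mathbb E\,\xi_j(M)\xi_j(Y)=\langle M,Y\rangle$.

Suppose that $\|M\|_F\le1$ and $\|M\|_2\le s^{-1/2}$ for some $s\ge1$, and let $\lambda_l$ be the eigenvalues of $M$. For $\theta^2\le s/2$,

$$\mathbb Ee^{\theta\xi_j(M)}=\prod_l(1-\theta^2\lambda_l^2)^{-1/2}\le e^{\theta^2}.\tag{8}$$

Choosing $\theta=\frac12\min\{t,\sqrt s\}$ gives

$$\mathbb P(|\xi_j(M)|>t)\le2e^{-\phi_s(t)/4},\qquad \phi_s(t)=\min\{t^2,\sqrt s\,t\}.\tag{9}$$

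**Lemma 13 (Interaction of the two halves).** With high probability, $\|\mathcal DM\|_2\le2p\|M\|_F$ for all $M\in\mathbb S$, and

$$\|\Gamma\|_2\le Cp\sqrt m,\qquad \max_{j,l}|\Gamma_{jl}|\le Cp\log p.$$

*Proof.* Write $b_j=\sum_iR_{ji}a_i+\zeta_jI/\sqrt p$, where $\zeta_j=\xi_j(I/\sqrt p)$. Each row of $R$ has two nonzero entries, of the form $\pm\kappa\|x_i\|_2^2/2$, and different rows have disjoint supports. Thus $RR^T$ is diagonal, and $\|R\|_2^2\le2p^2$ on $\Omega$. Since $\mathbb E\zeta_j^2=1$ and $\mathbb E\zeta_j^4\le C$, Chebyshev's inequality gives $\|\zeta\|_2^2\le m$ with high probability.

The Gram matrix of the $b_j$ is $RGR^T+\zeta\zeta^T$. Its norm is at most $3p^2+m\le4p^2$, which proves the first bound.

The matrix $\Gamma$ is an off-diagonal block of this Gram matrix, and hence also of $R(G-I)R^T+\zeta\zeta^T$. So $\|\Gamma\|_2\le2p^2\eta+m\le Cp\sqrt m$.

Finally, condition on the first half of the sample. By (9) with $s=1$ and a union bound, with high probability $|\xi_j(b_l)|\le C\|b_l\|_F\log p$ for all $l\le n<j$. On $\Omega$ we have $\|b_l\|_F\le2p$. ∎

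Let $\tau=C_1\log^2p$ for a large absolute constant $C_1$. Write $\bar\xi$ for $\xi$ clipped coordinatewise to $[-\tau,\tau]$. Define the *excess* $w_k(M)=\mathcal D_kM-\overline{\mathcal D_kM}$.

**Lemma 14 (Large coordinates).** With high probability, for $k=1,2$ and all $M\in\mathbb S_r$ with $\|M\|_F\le1$, the vector $w=w_k(M)$ splits as $w'+w''$ with

$$\|w'\|_1\le Cp\sqrt r,\qquad \|w''\|_2\le C\sqrt{pr},\qquad \|w'\|_2\le\|w\|_2.$$

*Proof.* First fix $M\in\mathbb S_s$ with $\|M\|_2\le s^{-1/2}$. Put

$$\tau_0=32\log p,\qquad \Phi_j=\phi_s(|\xi_j(M)|),\qquad X_j=\Phi_j\mathbf 1\{|\xi_j(M)|>\tau_0\}.$$

By (9), $\mathbb P(\Phi_j>t)\le2e^{-t/4}$, so $\mathbb Ee^{3\Phi_j/16}\le7$. Since $X_j\ne0$ implies $\Phi_j>\tau_0$,

$$\mathbb Ee^{X_j/8}\le1+7e^{-\tau_0/16}=1+7/p^2.$$

There are fewer than $p^2$ indices, so $\mathbb P(\sum_jX_j>t)\le e^{7-t/8}$.

Suppose that $\sum_jX_j\le Cps$. Among the coordinates of magnitude above $\tau_0$, those of magnitude at most $\sqrt s$ have $\ell_2$ norm at most $C\sqrt{ps}$. The others have $\ell_1$ norm at most $Cp\sqrt s$. With $B_q$ denoting the unit ball of $\ell_q^n$, this says that

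$$\mathcal D_kM\in C\big((\log p)B_\infty+\sqrt{ps}\,B_2+p\sqrt s\,B_1\big).\tag{10}$$

The set on the right is the unit ball of a norm. Apply Lemma 11 in the spectral norm, scaled by $s^{-1/2}$, and take a union bound over the net and over $s$. With high probability, (10) then holds for every $s\le p$ and every $M\in\mathbb S_s$ with $\|M\|_2\le s^{-1/2}$.

Now let $M\in\mathbb S_r$ have $\|M\|_F\le1$. Its $i$-th largest eigenvalue in magnitude is at most $i^{-1/2}$. Group the eigenvalues into the blocks $s\le i<2s$, for powers of two $s\le r$, and sum (10) over the blocks. If $C_1$ is large enough, this gives

$$\mathcal D_kM=v+v'+v'',\qquad \|v\|_\infty\le\tau,\quad \|v'\|_1\le Cp\sqrt r,\quad \|v''\|_2\le C\sqrt{pr}.$$

Hence $|w_j|\le|v_j'|+|v_j''|$ for every $j$. Splitting $w_j$ in proportion to these two terms gives $w'$ and $w''$. ∎

Write $\mathcal Z_kM=U_k(M)+V_k(M)$, where

$$U_k(M)=\frac1n\mathcal D_k^*\overline{\mathcal D_kM}-M,\qquad V_k(M)=\frac1n\mathcal D_k^*w_k(M).$$

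**Lemma 15 (Clipped coordinates).** Fix $M,Y\in\mathbb S$ with $\|M\|_F\le1$, and let $t\ge1$. With probability at least $1-2e^{-t}$,

$$|\langle U_k(M),Y\rangle|\le C\|Y\|_F\big(\sqrt{t/n}+\tau t/n\big).$$

*Proof.* Assume that $\|Y\|_F=1$. The inner product is the average of the variables $X_j=\bar\xi_j(M)\xi_j(Y)$, minus $\langle M,Y\rangle$. By Cauchy–Schwarz and (9) with $s=1$, for $l\ge2$,

$$\mathbb E|X_j|^l\le\tau^{l-2}\big(\mathbb E\,\xi_j(M)^4\big)^{1/2}\big(\mathbb E\,\xi_j(Y)^{2l}\big)^{1/2}\le C^l\,l!\,\tau^{l-2}.$$

So Lemma 12 applies with $v=C$ and $b=C\tau$. The bias caused by clipping satisfies

$$|\mathbb EX_j-\langle M,Y\rangle|\le\big(\mathbb E\,\xi_j(M)^2\mathbf 1\{|\xi_j(M)|>\tau\}\big)^{1/2}\le Ce^{-\tau/16}\le C/p.$$

This is at most $C\sqrt{t/n}$, because $n\le p^2$. ∎

**Proof of Theorem 4.** Let $\mathcal N$ be the Frobenius net of Lemma 11 with $s=r$. For $M,M'\in\mathcal N$,

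$$\langle\mathcal Z_2M',\mathcal Z_1M\rangle=\langle U_2(M'),\mathcal Z_1M\rangle+\langle V_2(M'),U_1(M)\rangle+\langle V_2(M'),V_1(M)\rangle.\tag{11}$$

*The first two terms.* The matrix $\mathcal Z_1M$ is independent of the second half of the sample, and $V_2(M')$ is independent of the first half. Apply Lemma 15 conditionally with $t=Cpr$, and take a union bound over at most $25^{4pr}$ pairs. The assumption $m\ge pr\log^4p$ gives $\tau t/n\le C\sqrt{t/n}$. So with high probability, the first two terms of (11) are bounded in absolute value by

$$C\sqrt{pr/m}\,\big(\|\mathcal Z_1M\|_F+\|V_2(M')\|_F\big).$$

Now intersect this event with those of Lemmas 13 and 14. Put $w_1=w_1(M)$ and $w_2=w_2(M')$. An excess is coordinatewise no larger than its measurement vector, so $\|w_k\|_2\le2p$. By Lemma 13, both Frobenius norms in the last display are at most $Cp^2/m$. The first two terms therefore contribute at most

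$$C\,\frac{p^2}m\sqrt{\frac{pr}m}=C\varepsilon_F.$$

*The third term.* This term equals $n^{-2}w_2^T\Gamma w_1$. Splitting both vectors as in Lemma 14 gives

$$\begin{aligned}|w_2^T\Gamma w_1|&\le\|w_2'\|_1\|w_1'\|_1\max_{j,l}|\Gamma_{jl}|+\|\Gamma\|_2\big(\|w_2''\|_2\|w_1\|_2+\|w_2'\|_2\|w_1''\|_2\big)\\&\le Cp^3r\log p+Cp^2\sqrt{mpr}.\end{aligned}$$

Since $m\ge pr\log^2p$, the second summand dominates up to a constant. Dividing by $n^2$ again gives $C\varepsilon_F$.

*Conclusion.* The left side of (11) is bilinear in $(M,M')$. Applying Lemma 11 in each argument gives $\|\mathcal Z_2\mathcal Z_1\|_{F,r}\le C\varepsilon_F$. The adjoint $\mathcal Z_1\mathcal Z_2$ has the same restricted norm, so (2) proves the Frobenius bound.

For any linear $\mathcal E$ and any $M\in\mathbb S_r$,

$$\|\mathcal EM\|_2\le\|\mathcal E\|_{F,r}\|M\|_F\le\sqrt r\,\|\mathcal E\|_{F,r}\|M\|_2.$$

Since $\varepsilon_2=\sqrt r\,\varepsilon_F$, the spectral bound follows. ∎

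### 4.3 Statistical error analysis

**Proof of Theorem 7.** *Lower bound.* Work on $\Omega$, and let $\mathcal Q=\mathcal B\mathcal A$. Then $\mu(\mathcal Q)\ge\frac12$ and $\|\mathcal Q\|_{\bullet,r}\le\frac32$. By (4) and (6),

$$N/2-12m\le\sum_i\langle\mathcal B^*a_i,\mathcal A(d_i-a_i)\rangle.$$

For traceless $X$ we have $\mathcal A(X)_j=\kappa\|x_j\|_2^2\langle a_j,X\rangle$, so $\|\mathcal AX\|_2\le Cp\|X\|_F$. Hence (5) gives $\|\mathcal A(d_i-a_i)\|_2\le C\sqrt m$. Also $\sum_i\|\mathcal B^*a_i\|_2^2\le\|G\|_2\|\mathcal B\|_{\rm HS}^2$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

By Cauchy–Schwarz, the right side of the display is at most $Cm\|\mathcal B\|_{\rm HS}$. Since $c_0$ is small, $\|\mathcal B\|_{\rm HS}\ge cp^2/m$. Therefore

$$\mathbb E_e\|\mathcal Be\|_2^2\ge\frac1p\,\mathbb E_e\|\mathcal Be\|_F^2=\frac{\sigma^2}p\|\mathcal B\|_{\rm HS}^2\ge c\,\frac{\sigma^2p^3}{m^2}.$$

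*Upper bound.* We have $\mathcal B^\circ e=\mathcal D^*K\Delta e$. On the event of Lemma 13, $\|K\|_2\le\omega:=Cp/m^{3/2}$. Given the features, the Gaussian vector $K\Delta e$ thus has covariance at most $\sigma^2\omega^2I$.

By Anderson's inequality, enlarging the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set. It therefore suffices to bound $\sigma\omega\|\mathcal D^*g\|_2$ with high probability, where $g\sim\mathcal N(0,I_{2n})$ is independent of the features.

Condition on $g$. For a unit vector $v$, we have $v^T(\mathcal D^*g)v=\sum_jg_j\xi_j(vv^T)$. The Chernoff bound from (8), together with Lemma 11 for $s=1$, gives with high probability

$$\|\mathcal D^*g\|_2\le C\big(\sqrt p\,\|g\|_2+p\|g\|_\infty\big).$$

With high probability, $\|g\|_2\le C\sqrt m$ and $\|g\|_\infty\le C\sqrt{\log p}$. Since $m\ge p\log p$, the right side is then at most $C\sqrt{pm}$. Multiplying by $\sigma\omega$ gives $C\sigma p^{3/2}/m$. ∎
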